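# Projection inequalities for Rényi entropy and the Pearson type II distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropy-based tests for the multivariate Student and Pearson type II distributions estimate the gap between the Rényi entropy of the data and its maximum under a covariance constraint. We ask how much of this gap remains when the data are projected from $m$ dimensions onto a random subspace of dimension $d$. In the Pearson type II case, the mean gap of standardized data is convex in $d$, so at most the fraction $d/m$ remains, and this fraction is optimal. In the Student case almost all of it can remain. The main result is a sharp affine-invariant inequality between the Rényi entropy of a random vector, of any order $q>1$, and the entropies of its hyperplane projections. It involves no moments, and equality characterizes the Pearson type II distributions. It also yields an averaged form of strong subadditivity for Rényi entropy, and a family of sharp inequalities for the $k$-plane transform.

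## 1 Introduction

The Shannon entropy of a random vector is at most the sum of the entropies of its coordinates. This property and its refinements (Han 1978; Carlen and Cordero-Erausquin 2009) allow a multivariate distribution to be studied through its marginals. The property fails for the Rényi entropy of a density $f$ on $\mathbb R^m$,

$$H_q(f)=\frac1{1-q}\log G_q(f),\qquad G_q(f)=\int_{\mathbb R^m}f^q(x)\,dx,\qquad q\ne1. \tag{1}$$

Cadirci *et al.* (2025) test for the Student and Pearson type II distributions by estimating the gap $w=H_q^{\max}-H_q(f)$, and observe in simulations that the Pearson type II test gains power as the dimension grows. Both families are closed under projection, so the same tests can be applied to projected data, with an order $q$ that changes with the dimension. In this paper we ask how the gaps of the projections compare with the gap of the full vector. For the orders dictated by the Pearson type II family, it turns out that subadditivity holds on average over directions, with sharp constants.

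Rényi versions of the entropic Brascamp–Lieb inequalities, for finitely many linear maps and orders below one, were obtained by Bennett and Tao (2023). Our main inequality has the form of the projection inequality of Petty (1971) for convex bodies. The closest earlier results concern the radial mean bodies of Gardner and Zhang (1998) and their functional versions, due to Haddad and Ludwig (2022). Lemma 5 below is essentially a case of their work.

Sharp $L^p$–$L^q$ bounds for the $k$-plane transform were studied by Baernstein and Loss (1997), Christ (2014) and Drouot (2014). Our Corollary 8 involves two norms of $f$ and has compactly supported Barenblatt extremizers, like some of the Gagliardo–Nirenberg inequalities of Del Pino and Dolbeault (2002). To our knowledge, Theorem 3 and the consequences drawn from it are new.

Section 2 recalls the maximum entropy principles. Section 3 proves the projection inequalities, and Section 4 applies them to the tests. Section 5 gives examples that show the limits of the results.

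## 2 Maximum entropy principles

Let $m\ge2$, and let $X\in\mathbb R^m$ have a Borel density $f$. We also write $H_q(X)$ and $G_q(X)$ for the quantities in (1). The orthogonal projection $X_E$ of $X$ onto a subspace $E$ has density

$$f_E(y)=\int_{E^\perp}f(y+z)\,dz,\qquad y\in E.$$

Let $dE$ be the uniform probability measure on the set $\mathrm{Gr}(m,d)$ of $d$-dimensional subspaces. Let $\sigma$ be the uniform probability measure on the unit sphere, with associated norms $\|\cdot\|_r$. Lebesgue measure of the appropriate dimension is denoted by $|\cdot|$, and $V_m$ is the volume of the unit ball.

- For $\eta>0$, the *Pearson type II* distribution $P_m(a,\Sigma,\eta)$ has density proportional to $[1-(x-a)'\Sigma^{-1}(x-a)]_+^\eta$. The $d$-dimensional projections of $Z\sim P_m(0,I,\eta)$ have distribution $P_d(0,I,\eta_d)$. In this case we put
$$\eta_d=\eta+\frac{m-d}2,\qquad q_d=1+\frac1{\eta_d}.$$

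- For $\nu>2$, the *Student* distribution $T_m(a,\Sigma,\nu)$ has density proportional to $[1+(x-a)'\Sigma^{-1}(x-a)/\nu]^{-(\nu+m)/2}$. The $d$-dimensional projections of $Z\sim T_m(0,I,\nu)$ have distribution $T_d(0,I,\nu)$. In this case we put
$$q_d=1-\frac2{\nu+d}.$$

In both cases $q=q_m$. For the next result see Lutwak *et al.* (2004) and Johnson and Vignat (2007).

**Theorem 1** (Maximum Rényi entropy). Among densities on $\mathbb R^d$ with given mean and covariance, $H_{q_d}$ has a unique maximizer. It has the form $P_d(a,\Sigma,\eta_d)$ in the first case and $T_d(a,\Sigma,\nu)$ in the second.

**Definition 2.** For $E\in\mathrm{Gr}(m,d)$, the *normalized entropy* of $X_E$ is

$$h(E)=H_{q_d}(X_E)-H_{q_d}(Z_E).$$

If $X$ has finite covariance, the *entropy gap* of $X_E$ is

$$w(E)=\frac12\log\frac{\det\mathrm{Cov}(X_E)}{\det\mathrm{Cov}(Z_E)}-h(E).$$

Both are set to zero for $E=\{0\}$.

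Thus $w(E)\ge0$ is the amount by which $H_{q_d}(X_E)$ falls short of the maximum in Theorem 1.

We use three facts about the Pearson type II case. First,

$$e^{-h(E)}=\big[G_{q_d}(X_E)/G_{q_d}(Z_E)\big]^{\eta_d}. \tag{2}$$

Second, $h(E)$ may equal $-\infty$, but it is bounded above uniformly in $E$. This follows from Hölder's inequality on the projection of a ball carrying half the mass of $X$. Third, if $E\subset F$ and $\dim F=n$, then $h(E)$ is unchanged when $(X,m,\eta)$ is replaced by $(X_F,n,\eta_n)$.

## 3 Projection inequalities for Rényi entropy

This section concerns the Pearson type II case. We fix $\eta>0$ and write

$$q=1+\frac1\eta,\qquad p=q_{m-1}=\frac{2\eta+3}{2\eta+1}\in(1,3).$$

### 3.1 Hyperplane projections

**Theorem 3.** If $G_q(f)<\infty$, then

$$\int e^{-m\,h(\theta^\perp)}\,d\sigma(\theta)\le e^{-(m-1)\,h(\mathbb R^m)}. \tag{3}$$

Equality holds if and only if $X\sim P_m(a,\Sigma,\eta)$ for some $a$ and some positive definite $\Sigma$.

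**Remark 4.** Let $\mathrm{pr}_\theta$ denote projection onto $\theta^\perp$. Petty's inequality states that, for a convex body $K$ and a ball $B$ of the same volume,

$$\int|\mathrm{pr}_\theta K|^{-m}\,d\sigma\le\int|\mathrm{pr}_\theta B|^{-m}\,d\sigma, \tag{4}$$

with equality if and only if $K$ is an ellipsoid. In (3), exponentials of entropies take the place of volumes. When $\eta=1/2$ we have $p=2$, and Haddad and Ludwig (2022) show that symmetric rearrangement does not decrease the left-hand side of (3).

*Proof of Theorem 3.* We decompose $f$ into level sets, in the spirit of Aizenman and Lieb (1978), and estimate each level set separately. The estimates are combined by a monotone change of levels, similar to that in transport proofs of the Prékopa–Leindler inequality. Two lemmas are needed.

For a Borel set $K$ and $y\in\theta^\perp$, put

$$L_K(\theta,y)=|\{r\in\mathbb R:y+r\theta\in K\}|,\qquad I_K(\theta)=\int_{\theta^\perp}L_K(\theta,y)^3\,dy.$$

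Let $\gamma_m$ be the value of $I_K$ for a ball of unit volume. For convex sets in the plane, the following bound is Crofton's identity for cubes of chords. For $m\ge3$, the rearrangement argument is that of Haddad and Ludwig (2022).

**Lemma 5.** If $0<|K|<\infty$, then $\|I_K\|_{m/2}\le\gamma_m|K|^{1+2/m}$. If equality holds, then $K$ is a convex body up to a null set.

*Proof.* Let $D\subset\mathbb R$ have finite measure. The map $r\mapsto|D\cap(-\infty,r]|$ is 1-Lipschitz and carries Lebesgue measure on $D$ to Lebesgue measure on $[0,|D|]$. Hence

$$|D|^3\le3\int_D\int_D|r-s|\,dr\,ds,$$

with equality exactly when $D$ is an interval up to a null set. Integrating over parallel lines gives

$$I_K(\theta)\le J_K(\theta):=6\int_0^\infty r\,|K\cap(K+r\theta)|\,dr.$$

For $\psi\ge0$ on the sphere, polar coordinates give

$$\int\psi J_K\,d\sigma=\frac6{mV_m}\int_K\int_K\Psi(x-z)\,dx\,dz,\qquad\Psi(x)=\|x\|^{2-m}\psi(x/\|x\|). \tag{5}$$

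Let $B$ be a ball with $|B|=|K|$, so that $J_B=I_B=\gamma_m|K|^{1+2/m}$. For $m=2$, taking $\psi=1$ shows that $\|J_K\|_1=J_B$.

For $m\ge3$, let $\|\psi\|_{m/(m-2)}=1$. Then $|\{\Psi>t\}|=V_mt^{-m/(m-2)}$, so the symmetric decreasing rearrangement of $\Psi$ is $\|x\|^{2-m}$. By Riesz's inequality (Lieb and Loss 2001, Theorem 3.7), the double integral in (5) does not decrease when $K$ is replaced by $B$ and $\Psi$ by its rearrangement. So (5) is at most $J_B$, and duality gives $\|J_K\|_{m/2}\le J_B$.

Suppose that equality holds. Then $I_K=J_K<\infty$ almost everywhere, so almost every line meets $K$ in an interval, up to a null set. Thus, for each $\xi\in(0,1)$, we have $(1-\xi)x+\xi z\in K$ for almost all $(x,z)\in K^2$. The continuous function $1_{(1-\xi)K}*1_{\xi K}$ therefore vanishes almost everywhere outside $K$.

If $x$ and $z$ are density points of $K$, this function is positive at $(1-\xi)x+\xi z$, and hence nearby. That point is then also a density point. So the density points form a convex set, which has finite positive measure. ∎

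**Lemma 6.** Let $\beta=\int_{-1}^1(1-r^2)^\eta\,dr$ and $c>0$. If $\lambda\ge0$ is a function on $(0,\infty)$ with finite integral $Q$, then

$$\frac{Q^p}{p(\beta c)^{p-1}}\le\frac1{12c^2}\int_0^\infty\lambda(v)^3\,dv+\int_0^\infty v^{1/\eta}\lambda(v)\,dv.$$

Equality holds if and only if $\lambda(v)=2c(\mu-v^{1/\eta})_+^{1/2}$ almost everywhere, for some $\mu\ge0$.

*Proof.* For $\lambda\ge0$ and $u\in\mathbb R$,

$$\lambda u\le\frac{\lambda^3}{12c^2}+\frac{4c}3u_+^{3/2}, \tag{6}$$

with equality exactly when $\lambda=2cu_+^{1/2}$. The layer-cake formula for $(\mu-r^2)_+^\eta$, followed by integration in $\mu$, gives

$$\int_0^\infty2(\mu-v^{1/\eta})_+^{1/2}dv=\beta\mu^{\eta+1/2},\qquad\int_0^\infty\frac43(\mu-v^{1/\eta})_+^{3/2}dv=\frac{\beta\mu^{\eta+3/2}}{\eta+3/2}.$$

Choose $\mu=(Q/\beta c)^{p-1}$, so that $Q=c\beta\mu^{\eta+1/2}$. Integrate (6) with $u=\mu-v^{1/\eta}$, and use $\mu Q-\mu Q/(\eta+3/2)=\mu Q/p$. ∎

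We return to Theorem 3.

*Step 1: a change of levels.* Let $K_t=\{f>t\}$. The function $t\mapsto\int_0^t|K_u|\,du$ is a concave increasing bijection from $[0,\operatorname{ess\,sup}f)$ onto $[0,1)$. Its inverse $T$ is convex, with right derivative $\dot T(s)=1/|K_{T(s)}|$ on $(0,1)$. Moreover,

$$\int_0^1T(s)^{1/\eta}\,ds=\int_0^\infty t^{q-1}|K_t|\,dt=\frac{G_q(f)}q.$$

Choose $R$ so that $f_0(x)=(1-\|x\|^2/R^2)_+^\eta$ has integral one. Then $f_0$ is the density of $RZ$. Let $T_0$ be the function associated with $f_0$ in the same way. With $\alpha=1-1/m$, define

$$S(s)=\int_0^s\dot T(u)^\alpha\,\dot T_0(u)^{1-\alpha}\,du,\qquad M=\int_0^1S(s)^{1/\eta}\,ds,\qquad M_0=\frac{G_q(f_0)}q.$$

Hölder's inequality gives $S\le T^\alpha T_0^{1-\alpha}$. A second application gives

$$M\le\int_0^1T^{\alpha/\eta}\,T_0^{(1-\alpha)/\eta}\,ds\le M_0\left[\frac{G_q(f)}{G_q(f_0)}\right]^\alpha. \tag{7}$$

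Next, put

$$A(\theta)=\int_0^1I_{K_{T(s)}}(\theta)\,\frac{\dot T(s)^3}{\dot S(s)^2}\,ds=\int_0^1\frac{I_{K_{T(s)}}(\theta)}{|K_{T(s)}|^{1+2/m}}\,\dot T_0(s)^{-2/m}\,ds.$$

By Minkowski's integral inequality and Lemma 5,

$$\|A\|_{m/2}\le A_0:=\gamma_m\int_0^1\dot T_0(s)^{-2/m}\,ds. \tag{8}$$

Here $A_0$ is finite because $1/\dot T_0\le V_mR^m$. In particular, $0<A(\theta)<\infty$ for almost every $\theta$.

*Step 2: the inequality.* For such a $\theta$ and for $y\in\theta^\perp$, define

$$\lambda_y(S(s))=L_{K_{T(s)}}(\theta,y)\,\frac{\dot T(s)}{\dot S(s)},\qquad0<s<1,$$

and let $\lambda_y=0$ outside the range of $S$. The substitutions $v=S(s)$ and $t=T(s)$ show that, for almost every $y$,

$$\int_0^\infty\lambda_y(v)\,dv=\int_0^\infty L_{K_t}(\theta,y)\,dt=f_{\theta^\perp}(y).$$

Since $\int L_{K_{T(s)}}(\theta,y)\,dy=1/\dot T(s)$, we also have

$$\iint v^{1/\eta}\lambda_y(v)\,dv\,dy=M,\qquad\iint\lambda_y(v)^3\,dv\,dy=A(\theta).$$

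Apply Lemma 6 to $\lambda_y$ and integrate over $y$. For every $c>0$, this yields

$$G_p(f_{\theta^\perp})\le p(\beta c)^{p-1}\left[\frac{A(\theta)}{12c^2}+M\right]. \tag{9}$$

Since $1<p<3$, the right-hand side has a unique minimum, at

$$c(\theta)=\left[\frac{\eta A(\theta)}{6M}\right]^{1/2}.$$

The minimum value is $\kappa A(\theta)^{(p-1)/2}M^{(3-p)/2}$, where $\kappa$ depends only on $\eta$.

When $f=f_0$, we have $S=T_0$, $A=A_0$, $M=M_0$ and

$$\lambda_y(v)=2R\big(1-\|y\|^2/R^2-v^{1/\eta}\big)_+^{1/2}.$$

So (9) is then an equality at $c=R$, which must be the minimizer. Dividing the bound for $f$ by this identity for $f_0$, we obtain

$$\frac{G_p(X_{\theta^\perp})}{G_p(RZ_{\theta^\perp})}\le\left[\frac{A(\theta)}{A_0}\right]^{(p-1)/2}\left[\frac M{M_0}\right]^{(3-p)/2}.$$

Raise this to the power $m/(p-1)=m\eta_{m-1}$, and use (2), (7) and $(3-p)/(p-1)=2\eta$. A factor $R^{m(m-1)}$ cancels from both sides, leaving

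$$e^{-mh(\theta^\perp)}\le\left[\frac{A(\theta)}{A_0}\right]^{m/2}e^{-(m-1)h(\mathbb R^m)}.$$

Integrating and using (8) proves (3).

*Step 3: Pearson type II distributions give equality.* For $X=Z$, both sides of (3) equal one. Both sides are invariant under translation. For an invertible matrix $\Phi$,

$$h_{\Phi X}\big((\Phi\theta)^\perp\big)=h_X(\theta^\perp)+\log\frac{|\det\Phi|}{\|\Phi\theta\|},$$

and the map $\theta\mapsto\Phi\theta/\|\Phi\theta\|$ has Jacobian $|\det\Phi|/\|\Phi\theta\|^m$. Hence replacing $X$ by $\Phi X$ multiplies both sides of (3) by $|\det\Phi|^{1-m}$.

*Step 4: no other distribution gives equality.* Suppose that (3) is an equality. Then (7) and (8) are equalities, and so is (9) with $c=c(\theta)$, for all $\theta$ in a set $\Theta$ of full measure.

Equality in the second inequality of (7) makes $T$ a multiple of $T_0$. After dilating $X$ we may assume that $T=T_0=S$. For $0<t<1$, the set $K_t$ then has the same volume as the ball $B_t=\{f_0>t\}$. Also $M=M_0$, so $c(\theta)^2/R^2=A(\theta)/A_0$, and

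$$\int\big(c(\theta)/R\big)^m\,d\sigma=1. \tag{10}$$

By Lemma 5, $K_t$ is a convex body up to a null set for almost every $t\in(0,1)$. By Lemma 6, for $\theta\in\Theta$ and almost every $y$,

$$L_{K_t}(\theta,y)=2c(\theta)\big(\mu_\theta(y)-t^{1/\eta}\big)_+^{1/2}, \tag{11}$$

where $\mu_\theta=(f_{\theta^\perp}/\beta c(\theta))^{p-1}$. This holds for all $t>0$, because both sides are right-continuous in $t$.

We now recover the volumes of the projections of $K_t$. Integrate (11) over $y$ and use

$$\int_u^\infty(\mu-v)_+^{1/2}(v-u)^{-1/2}\,dv=\frac\pi2(\mu-u)_+.$$

For $u>0$ this gives

$$\int_u^\infty\frac{|K_{v^\eta}|}{\sqrt{v-u}}\,dv=\pi c(\theta)\int_u^\infty|\{\mu_\theta>v\}|\,dv.$$

The left-hand side is the same for $f$ and $f_0$. Taking right derivatives, we find

$$c(\theta)\,\big|\{\mu_\theta>t^{1/\eta}\}\big|=R\,|\mathrm{pr}_\theta B_t|,\qquad t>0. \tag{12}$$

In particular, $\operatorname{ess\,sup}\mu_\theta=1$.

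Take $t$ for which $K_t$ is equivalent to a convex body, and identify $K_t$ with that body. By (11), the set $\{\mu_\theta>t^{1/\eta}\}$ equals $\mathrm{pr}_\theta K_t$ up to a null set. So (10) and (12) give equality in (4). Therefore

$$K_t=a_t+(1-t^{1/\eta})^{1/2}D_t$$

for some point $a_t$ and some centred ellipsoid $D_t$.

The longest chord of an ellipsoid in a given direction is unique and passes through the centre. By (11), the longest chord of $D_t$ in direction $\theta\in\Theta$ has length $2c(\theta)$. So $D_t=\{x:x'\Sigma^{-1}x\le1\}$ does not depend on $t$.

For two such levels $t<u$, equation (11) expresses $L_{K_u}(\theta,\cdot)$ as a continuous non-decreasing function of $L_{K_t}(\theta,\cdot)$. This relation holds for every $y$ by continuity, so the two maxima occur at the same $y$. Thus $a_t-a_u$ is parallel to every $\theta\in\Theta$, and $a_t=a$ is constant. Finally, almost everywhere,

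$$f(x)=\int_0^11_{K_t}(x)\,dt=\big[1-(x-a)'\Sigma^{-1}(x-a)\big]_+^\eta.\qquad∎$$

### 3.2 Projections of lower dimension

For $1\le d\le m$, define

$$\Lambda_d=-\frac1{d(d+1)}\log\int_{\mathrm{Gr}(m,d)}e^{-(d+1)h(E)}\,dE,$$

so that $\Lambda_m=h(\mathbb R^m)/m$.

**Corollary 7.** If $G_q(f)<\infty$, then $\Lambda_1\ge\Lambda_2\ge\dots\ge\Lambda_m$. If $\Lambda_d=\Lambda_m$ for some $d<m$, then $X\sim P_m(a,\Sigma,\eta)$ for some $a$ and $\Sigma$.

*Proof.* A uniform $E\in\mathrm{Gr}(m,d)$ is a uniform hyperplane in a uniform $F\in\mathrm{Gr}(m,d+1)$. Apply Theorem 3 to $X_F$, noting that the bound is trivial when $h(F)=-\infty$. With Jensen's inequality, this gives

$$\int e^{-(d+1)h(E)}dE\le\int e^{-dh(F)}dF\le\left(\int e^{-(d+2)h(F)}dF\right)^{d/(d+2)}.$$

This says that $\Lambda_d\ge\Lambda_{d+1}$. If $\Lambda_d=\Lambda_m$, then $\Lambda_{m-1}=\Lambda_m$, which is equality in (3). ∎

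The function $(E,y)\mapsto f_E(y)$ is the $(m-d)$-plane transform of $f$. The cases $d=1$ and $d=m-1$ are the Radon and X-ray transforms.

**Corollary 8.** Let $1\le d<m$ and $b=d\eta/(m\eta_d)$. Every non-zero function $f\ge0$ in $L^1\cap L^q$ satisfies

$$\int_{\mathrm{Gr}(m,d)}\int_Ef_E^{\,q_d}\,dy\,dE\le C\left(\int f\right)^{q_d-qb}\left(\int f^q\right)^b,\qquad C=\frac{G_{q_d}(Z_E)}{G_q(Z)^b}.$$

Equality holds if and only if $f$ is a multiple of $(r^2-\|x-a\|^2)_+^\eta$ for some $a$ and $r>0$.

*Proof.* By homogeneity, we may take $f$ to be a density. Since $1/\eta_d<2\le d+1$, Jensen's inequality and Corollary 7 give

$$\int e^{-h(E)/\eta_d}\,dE\le e^{-d\Lambda_d/\eta_d}\le e^{-d\Lambda_m/\eta_d}.$$

By (2), this is the stated inequality.

Equality forces $X\sim P_m(a,\Sigma,\eta)$, and forces $h$ to be almost everywhere constant on $\mathrm{Gr}(m,d)$. For such $X$, the quantity $e^{2h(E)}$ is the determinant of the quadratic form $\Sigma$ restricted to $E$, which is continuous in $E$. So all products of $d$ eigenvalues of $\Sigma$ agree, and $\Sigma$ is a multiple of $I$. Conversely, $\Sigma=r^2I$ gives $h(E)=\dim E\cdot\log r$, and equality holds throughout. ∎

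### 3.3 Strong subadditivity on average

**Theorem 9.** Let $G_q(f)<\infty$.

1. If $U\in\mathrm{Gr}(m,m-2)$ and $\sigma_U$ is the uniform probability measure on the unit circle of $U^\perp$, then
$$\int e^{-2h(\theta^\perp)}\,d\sigma_U(\theta)\le e^{-h(U)-h(\mathbb R^m)}. \tag{13}$$

2. The means $\bar h_d=\int_{\mathrm{Gr}(m,d)}h(E)\,dE$ are finite, and
$$\bar h_{d-1}+\bar h_{d+1}\le2\bar h_d,\qquad1\le d<m.$$

*Proof.* For $m=2$, statement 1 is Theorem 3. Let $m\ge3$ and $b=\eta/(2\eta+1)$, and note that $p-qb=(1-b)q_{m-2}$. By (2) and homogeneity, the planar case of Theorem 3 says that every $g\ge0$ in $L^1\cap L^q(\mathbb R^2)$ satisfies

$$\big\|G_p(g_{\theta^\perp})\big\|_{2\eta+1}\le C\,G_q(g)^b\left(\int g\right)^{(1-b)q_{m-2}}.$$

Here $C$ depends only on $\eta$, and equality holds for multiples of $(r^2-\|z\|^2)_+^\eta$.

Apply this to the sections $g^u(z)=f(u+z)$, where $u\in U$ and $z\in U^\perp$. They satisfy $\int g^u=f_U(u)$ and $G_p(f_{\theta^\perp})=\int_UG_p(g^u_{\theta^\perp})\,du$. The inequalities of Minkowski and Hölder give

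$$\big\|G_p(f_{\theta^\perp})\big\|_{L^{2\eta+1}(\sigma_U)}\le C\int_UG_q(g^u)^bf_U(u)^{(1-b)q_{m-2}}\,du\le C\,G_q(f)^b\,G_{q_{m-2}}(f_U)^{1-b}.$$

For $X=Z$, every step is an equality. Indeed, the non-zero sections are rotation-invariant planar extremizers, and both $G_q(g^u)$ and $f_U(u)^{q_{m-2}}$ are multiples of $(1-\|u\|^2)_+^{\eta+2}$. Divide by this identity and raise to the power $2\eta+1=2\eta_{m-1}$. By (2), the result is (13).

For statement 2, the means are finite by Corollary 7 and the upper bound on $h$. Let $U\subset F$ have dimensions $d-1$ and $d+1$, with $h(U)$ and $h(F)$ finite. Statement 1 for $X_F$ and Jensen's inequality show that $h(U)+h(F)$ is at most twice the mean of $h(E)$ over the $d$-dimensional $E$ with $U\subset E\subset F$. Now average over $U$ and $F$. ∎

## 4 Hypothesis tests

The statistics $W_{N,k}(m,\nu)$ and $\tilde W_{N,k}(m,\eta)$ of Cadirci *et al.* (2025) have the form $H_q^{\max}-\hat H_{N,k,q}$. The maximum is evaluated at the sample covariance, and $\hat H_{N,k,q}$ is the $k$-nearest neighbour entropy estimator.

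For data projected onto $E\in\mathrm{Gr}(m,d)$, the corresponding statistics are $W_{N,k}(d,\nu)$ and $\tilde W_{N,k}(d,\eta_d)$. They converge in probability to $w(E)$ whenever the covariance is finite and the entropy estimator is consistent. In the Pearson type II case, it suffices that $f$ is bounded with bounded support and $k>2q-1$ (Leonenko *et al.* 2008).

Write $w=w(\mathbb R^m)$ and $\bar w_d=\int_{\mathrm{Gr}(m,d)}w(E)\,dE$. We call $X$ *isotropic* if $\mathrm{Cov}(X)=\tau^2\,\mathrm{Cov}(Z)$ for some $\tau>0$, in which case

$$w(E)=d\log\tau-h(E). \tag{14}$$

Since $w$ is affine invariant, isotropy only fixes the coordinates in which a random subspace is drawn.

**Theorem 10** (Pearson type II). Let $X$ be isotropic, with $G_q(f)<\infty$.

1. The sequence $0=\bar w_0,\bar w_1,\dots,\bar w_m=w$ is convex. In particular,
$$\bar w_1\le\frac{\bar w_2}2\le\dots\le\frac wm. \tag{15}$$

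2. If $E$ is uniform on $\mathrm{Gr}(m,d)$, then for every $t>0$,
$$\mathbb P\left(w(E)\ge\frac dm\,w+t\right)\le e^{-(d+1)t}.$$

*Proof.* Statement 1 follows from (14) and Theorem 9. By (14) and Corollary 7, the mean of $e^{(d+1)w(E)}$ is at most $e^{(d+1)dw/m}$. Markov's inequality gives statement 2. ∎

For the Student family we have only the following elementary bound. Section 5.3 shows that averaging cannot improve its constant.

**Proposition 11** (Student). If $X$ has finite covariance, then $w(E)\le w$ for every subspace $E$.

*Proof.* Let $0<d=\dim E<m$. After an affine change of variables, which replaces $E$ by another subspace, we may assume that $X$ has the mean and covariance of $Z$. We must show that $h(\mathbb R^m)\le h(E)$.

Let $n=m-d$ and $b=n/(\nu+m)$. Theorem 1 in dimension $n$, with $\nu+d$ degrees of freedom, concerns the order $q$. Bounding the determinant of the covariance by its trace, we get

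$$G_q(g)\le C\left(\int\|z\|^2g(z)\,dz\right)^b$$

for densities $g$ on $\mathbb R^n$, with equality for $T_n(0,r^2I,\nu+d)$.

Apply this to the normalized sections $f(y+\cdot)/f_E(y)$, and put $v(y)=\int_{E^\perp}\|z\|^2f(y+z)\,dz$. Since $q-b=(1-b)q_d$, Hölder's inequality gives

$$G_q(f)\le C\int_Ef_E^{(1-b)q_d}v^b\,dy\le C\,G_{q_d}(f_E)^{1-b}\big(\mathbb E\|X_{E^\perp}\|^2\big)^b.$$

For $X=Z$, the sections are extremal and $v$ is proportional to $f_E^{q_d}$, so equality holds. Divide by this identity, take logarithms, and use $(1-b)/(1-q)=1/(1-q_d)$. ∎

## 5 Examples

All three examples are isotropic mixtures of two Gaussian distributions. For fixed $r>0$, the quantity $G_r(g_1+g_2)$ is within constant factors of $G_r(g_1)+G_r(g_2)$. For $N_d(0,\Sigma)$, the quantity $G_r$ is a constant multiple of $(\det\Sigma)^{(1-r)/2}$.

### 5.1 The fraction $d/m$ is optimal

In the Pearson type II case, take the equal mixture of $N_m(0,I)$ and $N_m(0,\rho^2I)$, and let $\rho\to\infty$. Since $q_d>1$, we have $h(E)=O(1)$. By (14), $w(E)=d\log\rho+O(1)$, and so $\bar w_d/w\to d/m$.

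### 5.2 Coordinate projections are not enough

In the Pearson type II case with $m=2$, take the equal mixture of $N_2(0,\mathrm{diag}(1,\delta^2))$ and $N_2(0,\mathrm{diag}(\delta^2,1))$, and let $\delta\to0$. If $E_1$ and $E_2$ are the coordinate axes, then $h(E_1)$, $h(E_2)$ and $h(\mathbb R^2)$ all equal $\log\delta+O(1)$. Hence

$$h(\mathbb R^2)-h(E_1)-h(E_2)\to\infty,\qquad w(E_i)/w\to1.$$

The averages in (3) and (15) therefore cannot be replaced by averages over coordinate subspaces.

### 5.3 The Student case

Take the mixture $(1-\varepsilon)N_m(0,I)+\varepsilon N_m(0,\rho^2I)$ with $\rho=\varepsilon^{-\nu}$, and let $\varepsilon\to0$. Since $q_d/(1-q_d)=(\nu+d-2)/2$, the quantity $G_{q_d}(f_E)$ is within constant factors of

$$1+\big(\varepsilon^{(\nu+d-2)/2}\rho^d\big)^{1-q_d}.$$

The second term dominates, and $\log\tau=\log(\rho\sqrt\varepsilon)+O(1)$. Thus (14) gives

$$w(E)=\frac{\nu-2}2\log\frac1\varepsilon+O(1)$$

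in every dimension $1\le d\le m$, and so $\bar w_d/w\to1$. Moreover $(m-1)h(\mathbb R^m)-mh(\theta^\perp)\to\infty$, so the Student analogue of (3) fails even if its right-hand side is multiplied by a constant.

### 5.4 Conclusion

The two maximum entropy families behave differently under projection. For isotropic data, a random $d$-dimensional projection retains on average at most the fraction $d/m$ of the Pearson type II gap, while the optimal fraction for the Student gap is one. These statements concern the limits of the test statistics. Finite-sample power also depends on their bias and variance, which we have not studied.

For $d<m-1$, we do not know whether the exponent $d+1$ in the bound $\Lambda_d\ge\Lambda_m$ can be raised to the affine-invariant value $m$. That would be an entropic counterpart of the inequalities of Milman and Yehudayoff (2023).
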